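# A Counting Proof For Sample-Based Projective Fusers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao showed that selecting, at each feature value, the sensor with the least conditional error is optimal among projective fusers. For bounded costs, he also showed that a histogram version of this fuser attains the optimal error almost surely, provided the cell width shrinks at a suitable rate. The optimality proof is already one line long, and we do not improve it. The consistency proof rests on a theorem on histogram regression, and we replace it by a short, self-contained counting argument in which no regression function is approximated. The argument works in every dimension $d$, for sample size $l$ and nonrandom cell widths with $h_l\to0$ and $lh_l^d\to\infty$. A few more lines extend it to costs that are only integrable.

## 1 Introduction

Consider $N$ sensors $S_1,\dots,S_N$ that respond to a random feature $X\in\mathbb R^d$ with outputs $Y=(Y^{(1)},\dots,Y^{(N)})$, where $Y^{(i)}\in\mathbb R^d$. The joint distribution $P$ of $(X,Y)$ is arbitrary. For a Borel cost function $C:\mathbb R^d\times\mathbb R^d\to\mathbb R$, the *expected error* of $S_i$ is
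$$I(S_i)=\int C(X,Y^{(i)})\,dP,$$
and the expected error $I(f)$ of a fuser $f$ is defined in the same way. A *projective fuser* passes on the output of one sensor, chosen as a function of $X$.

The main result of Rao [8] has two parts.

1. **Optimality** ([8], Theorem 2.1). The fuser $f_{LE}$ that follows the lower envelope of the sensors' error regressions has the least expected error among projective fusers.
2. **Consistency** ([8], Section 4). Let $C$ be bounded and $d=1$. Let $\hat f_{LE}$ be the histogram version of $f_{LE}$, built from $l$ independent observations with cell width $h_l$. If $h_l\to0$ and $lh_l\to\infty$, then $I(\hat f_{LE})\to I(f_{LE})$ almost surely, for every $P$.

We prove both parts, but claim a simplification only for the second. The first is the usual argument for a Bayes decision, namely one pointwise inequality followed by integration. All the difficulty lies in the second, which [8] reduces to Nobel's theorem on histogram regression [6].

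Among earlier works, the closest arguments we know are the proof for the binary histogram classifier in [3, Chapter 9] and the short proof of Györfi and Weiss [4] for a partitioning regression estimate. Both establish $L_1$ convergence to a regression function. Rao [9] later gave finite-sample guarantees for a different, nearest neighbor, projective fuser. The optimality statement also appears in work on deferring to several experts [10].

Our tools are classical. Bounding empirical error minimization over a finite class by an exponential inequality and a union bound is standard [2, 3, 7], as is viewing a histogram rule as such a minimizer. Our choice of compact sets is Lusin's theorem for a function with finitely many values. The contribution is their arrangement: one compact set and one two-sided inequality replace the analysis of the regression estimates.

Section 2 treats optimality and Section 3 proves consistency. Section 4 compares the proof with earlier ones, and Section 5 gives two extensions.

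## 2 Projective Fusers

A *selector* is a Borel map $s:\mathbb R^d\to\{1,\dots,N\}$. It defines the projective fuser $f_s$ with output $Y^{(s(X))}$. This is the definition in [8], with the level sets of $s$ as the blocks of the partition. We write
$$L_s(x,y)=C(x,y^{(s(x))}),\qquad\text{so that}\qquad I(f_s)=\int L_s\,dP .$$
In this section we assume that $C$ is bounded on one side or that every $C(X,Y^{(i)})$ is integrable, so that these integrals are defined.

**Definition 2.1** The *error regression* of $S_i$ is a Borel version of
$$\mathcal E(x,S_i)=E[C(X,Y^{(i)})\mid X=x].$$
Let $s_*(x)$ be the smallest index minimizing $\mathcal E(x,S_i)$. The *lower envelope fuser* is $f_{LE}=f_{s_*}$. $\square$

**Theorem 2.1** (Rao [8]) *For every selector $s$ we have $I(f_{LE})\le I(f_s)$.*

**Proof:** Conditioning on $X$, as in [8], gives
$$I(f_s)=E\,\mathcal E(X,S_{s(X)})\ \ge\ E\min_i\mathcal E(X,S_i)=I(f_{LE}).\qquad\square$$

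Constant selectors give $I(f_{LE})\le\min_i I(S_i)$.

## 3 Sample-Based Projective Fusers

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent with distribution $P$. For a function $D(x,y)$, write
$$PD=\int D\,dP,\qquad P_lD=\frac1l\sum_{j=1}^l D(X_j,Y_j).$$
If $D$ depends on the sample, the integral is taken with the sample held fixed.

Given a nonrandom $h_l>0$, partition $\mathbb R^d$ into the *cells* $h_l(r+[0,1)^d)$, $r\in\mathbb Z^d$. For $x$ in a cell $A$, the histogram estimate is
$$\hat{\mathcal E}(x,S_i)=\frac{\sum_{j\le l}C(X_j,Y_j^{(i)})\,1_A(X_j)}{\sum_{j\le l}1_A(X_j)},$$
with $0/0=0$. Let $\hat s(x)$ be the smallest index minimizing $\hat{\mathcal E}(x,S_i)$, and let $\hat f_{LE}=f_{\hat s}$.

Call a selector *cellwise* if it is constant on every cell. The denominator above does not depend on $i$, so $\hat s$ is a cellwise selector that minimizes the total sample cost in each cell. Hence
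$$P_lL_{\hat s}\le P_lL_g\qquad\text{for every cellwise }g.\tag{1}$$

We need the following standard estimate.

**Lemma 3.1** *Let $0<\epsilon<1$. For each $l$, let $\mathcal D_l$ be a nonrandom finite family of measurable functions with values in $[-1,1]$, and suppose $\log|\mathcal D_l|=o(l)$. Almost surely, for all large $l$, every $D\in\mathcal D_l$ with $P_lD\le0$ satisfies $PD\le2\epsilon$.*

**Proof:** Suppose $PD>2\epsilon$. Markov's inequality and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ give
$$\Pr(P_lD\le0)\le\big(Pe^{-\epsilon D}\big)^l\le(1-\epsilon^2)^l .$$
Since $\sum_l|\mathcal D_l|(1-\epsilon^2)^l<\infty$, the Borel–Cantelli lemma applies. $\square$

We also use inner regularity [1, Section 12]: under a Borel probability measure on $\mathbb R^d$, every Borel set has compact subsets of measure arbitrarily close to its own.

**Theorem 3.1** *Let $C$ be bounded, $h_l\to0$ and $lh_l^d\to\infty$. Then, for every $P$, we have $I(\hat f_{LE})\to I(f_{LE})$ almost surely.*

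**Proof:** An increasing affine change of $C$ alters neither selector, so assume $0\le C\le1$. Fix $0<\epsilon<1$. Choose compact sets $F_i\subseteq\{s_*=i\}$ whose union $F$ satisfies $\Pr(X\notin F)\le\epsilon$.

Disjoint compact sets are a positive distance apart, so for large $l$ no cell meets two of the $F_i$. For such $l$, some cellwise selector $g$ agrees with $s_*$ on $F$.

For each cellwise $s$, define
$$D_s(x,y)=\begin{cases}L_s(x,y)-L_{s_*}(x,y),&x\in F,\\ -1,&x\notin F.\end{cases}\tag{2}$$
This function takes values in $[-1,1]$ and depends on $s$ only through its values on the cells that meet $F$. As $F$ is bounded, there are $O(h_l^{-d})=o(l)$ such cells. Thus there are at most $N^{o(l)}$ functions $D_s$, and Lemma 3.1 applies to them.

We have
$$L_s-L_{s_*}-2\cdot1_{\{x\notin F\}}\ \le\ D_s\ \le\ L_s-L_g .\tag{3}$$
Indeed, for $x\in F$ the three expressions are equal, and for $x\notin F$ both inequalities follow from $0\le C\le1$.

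The right inequality and (1) give $P_lD_{\hat s}\le0$. By the lemma, almost surely $PD_{\hat s}\le2\epsilon$ for all large $l$. Theorem 2.1 and the left inequality then give
$$0\le I(\hat f_{LE})-I(f_{LE})\le PD_{\hat s}+2\epsilon\le4\epsilon .$$
Letting $\epsilon$ run through $1/2,1/3,\dots$ completes the proof. $\square$

The case $d=1$ is the consistency result of [8], under the same hypotheses.

## 4 Comparison With Other Proofs

### 4.1 Regression Proofs

The proof in [8] derives the bound
$$I(\hat f_{LE})-I(f_{LE})\le2\sum_{i=1}^N\int|\hat{\mathcal E}(x,S_i)-\mathcal E(x,S_i)|\,dP_X$$
and cites [6] for the convergence of the right side. That theorem, like its counterpart for classification [5], treats general data-dependent partitions through their combinatorial complexity.

The shortest substitute for this citation that we know is the argument for Theorem 1 of [4], which is written for Voronoi cells. With that substitute, a complete proof consists of the following steps.

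1. Derive the displayed bound.
2. Truncate to finitely many cubes.
3. Introduce the true cell averages, and bound separately the errors due to the numerator and the denominator of the estimate.
4. Rewrite the resulting sums of absolute deviations using a maximum over unions of cells.
5. Apply an exponential inequality, a union bound and the Borel–Cantelli lemma.
6. Approximate each regression in $L_1$ by a Lipschitz function, and use it to prove that the cell averages converge.

Our proof keeps step 5, as Lemma 3.1. Steps 1, 3 and 4 are not needed, since (1) and (3) lead directly to the error of the fuser. Steps 2 and 6 are replaced by the single choice of $F$. This uses only inner regularity, which is the usual starting point for proving the approximation result in step 6.

The saving is possible because the regression proofs establish more than the theorem asks for. They recover the $N$ regression curves, whereas the fuser needs only a good choice of index.

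### 4.2 Classification Proofs

The proof for the binary histogram rule in [3, Chapter 9] already exploits the fact that the denominator does not affect the decision. It then proves $L_1$ convergence of a renormalized estimate, using continuous approximation, cellwise variance bounds, truncation and McDiarmid's inequality.

The finite-class bound in [7] controls only the estimation error. To obtain consistency from it, one must also deal with the infinitely many cells and show that cellwise selectors approach the optimal error. Inequality (3) does both at once. In particular, the value $-1$ in (2) makes it unnecessary to control the sample points outside $F$.

## 5 Extensions

### 5.1 Unbounded Costs

Boundedness excludes, for example, quadratic cost with Gaussian measurement noise. For the $L_1$ regression problem with integrable responses, the result in [4] modifies the estimate on sparsely populated cells and imposes an extra logarithmic factor. The fuser needs neither change.

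**Theorem 5.1** *Suppose that $E|C(X,Y^{(i)})|<\infty$ for every $i$, $h_l\to0$ and $lh_l^d\to\infty$. Then the fuser of Section 3 satisfies $I(\hat f_{LE})\to I(f_{LE})$ almost surely.*

**Proof:** Put $W(x,y)=\sum_i|C(x,y^{(i)})|$, so that $|L_s-L_t|\le W$ for all selectors $s,t$. Fix $0<\epsilon<1$. Since $W$ is integrable, we can choose compact sets $F_i\subseteq\{s_*=i\}$, with union $F$, and a constant $K\ge1$ such that
$$G=\{(x,y):x\in F,\ W(x,y)\le K\}\qquad\text{satisfies}\qquad P(W1_{G^c})<\epsilon .$$
For large $l$ take $g$ as in the proof of Theorem 3.1. For cellwise $s$, set
$$D_s=\frac{(L_s-L_{s_*})1_G-\epsilon}{2K}.$$
Again there are at most $N^{o(l)}$ such functions, all with values in $[-1,1]$, and
$$L_s-L_{s_*}-W1_{G^c}-\epsilon\ \le\ 2KD_s\ \le\ L_s-L_g+W1_{G^c}-\epsilon .$$

By the strong law of large numbers, almost surely $P_l(W1_{G^c})<\epsilon$ for all large $l$. The right inequality and (1) then give $P_lD_{\hat s}\le0$. Lemma 3.1, with $\epsilon/(2K)$ in place of $\epsilon$, shows that almost surely $2K\,PD_{\hat s}\le2\epsilon$ for all large $l$. Theorem 2.1 and the left inequality yield $0\le I(\hat f_{LE})-I(f_{LE})\le4\epsilon$, and we conclude as before. $\square$

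### 5.2 Data-Dependent Offsets

The estimator displayed in [8] uses a fixed grid, but the accompanying text mentions data-dependent offsets. The proof covers these as well.

**Theorem 5.2** *Let $d=1$, let $C$ be bounded, and let $h_l\to0$ and $lh_l\to\infty$. Build $\hat f_{LE}$ on the grid shifted by $u_l\in[0,h_l)$, where $u_l$ is any measurable function of the sample. Then $I(\hat f_{LE})\to I(f_{LE})$ almost surely.*

**Proof:** Assume $0\le C\le1$, let $\epsilon=1/k$ for an integer $k\ge2$, and choose $F$ as in the proof of Theorem 3.1. Partition $[0,h_l)$ into the quantiles of $X\bmod h_l$ of orders $1/k,\dots,(k-1)/k$, taken as single points, and the remaining gaps. There are at most $2k$ pieces, and $X\bmod h_l$ falls in any one gap with probability at most $\epsilon$. The translates of the pieces by $h_l\mathbb Z$ form a nonrandom partition $\mathcal Q_l$ of $\mathbb R$, and only $o(l)$ of its members meet $F$.

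If $u_l$ lies in a gap $J$, put $T=J+h_l\mathbb Z$. Otherwise put $T=\emptyset$. Then $P_X(T)\le\epsilon$, and $\hat s$ is constant on each member of $\mathcal Q_l$ outside $T$.

Define $D_{\hat s}$ by (2) with $F\setminus T$ in place of $F$. It is determined by $T$ and by the values of $\hat s$ on the members of $\mathcal Q_l$ that meet $F\setminus T$. It therefore belongs to a nonrandom family of at most $(k+1)N^{o(l)}$ functions.

For large $l$, whatever the offset, some selector $g$ is constant on the shifted cells and agrees with $s_*$ on $F$. Thus (1) holds on the shifted grid, and (3) holds for $s=\hat s$ with $F\setminus T$ in place of $F$. By Lemma 3.1 and Theorem 2.1, almost surely $0\le I(\hat f_{LE})-I(f_{LE})\le6\epsilon$ for all large $l$. Now let $k\to\infty$. $\square$

## 6 Conclusions

The optimality of the lower envelope fuser is a one-line fact, and its proof remains Rao's. The strong consistency of its histogram version, for $h_l\to0$ and $lh_l^d\to\infty$, follows by counting the sensor assignments on the cells that meet one compact set. No result on regression estimation is needed, and integrable costs suffice. We have not treated the other estimators that [8] mentions in passing, such as regression trees and local polynomial fits.
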